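# Integrating External Summary Information Without Harming Any Subgroup

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a parametric regression model is fitted to individual data, and an external study supplies $r$ estimated coefficients of a related model. James-Stein shrinkage can use these coefficients to lower one chosen quadratic risk, but it can sharply raise the risk in a subgroup. We determine how much of the improvement must be given up to rule this out. For any $m$ subgroups, and more generally for any family of quadratic losses spanning $m$ dimensions, we construct one estimator whose asymptotic risk under local heterogeneity never exceeds that of the maximum likelihood estimator for any loss in the family. When the family contains the overall information-weighted loss and $r>2m$, the factor $(r-2)^2$ in the James-Stein risk reduction becomes $(r-2m)^2$. In the Gaussian limit model, and in the worst case over subgroups, this constant is exactly optimal among all estimators. A second version has overall risk within $2m$ of the efficient estimator when the populations agree. With $K$ external studies, a mixture keeps the protection and has overall risk within $4m+4\log K$ of the best of the $K$ constrained estimators.

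*Key words and phrases:* data integration, population heterogeneity, risk, shrinkage, subgroups, variance components

## 1. Introduction

Published regression coefficients are a cheap source of information for a new study. We consider an internal study that fits a parametric regression model to individual data, and an external study that reports only the estimates from a less detailed model. When the two populations agree, constrained maximum likelihood (CML) improves on the internal maximum likelihood estimator (MLE) (Qin 2000; Chatterjee et al. 2016). When they differ, CML can be much worse than the MLE.

Han, Li and Taylor (2025) addressed this by shrinking the MLE towards a CML estimator, building on Hansen (2016) and Han et al. (2024). Provided a shrinkage dimension exceeds 2, their estimator lowers the asymptotic risk at every level of local heterogeneity. Related guarantees are now available for M-estimation (Dempsey and Taylor 2025), for subgroup treatment effects (Yang et al. 2026), and for general summaries and multiple sources (Wang and Lin 2026; Jing et al. 2026).

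Each of these guarantees concerns one quadratic loss, chosen in advance. A fitted model, however, is used in different subgroups, in clinics with different case mixes, and under different measures of accuracy. A lower overall risk says little about these uses. As the number $r$ of external coefficients grows, James-Stein shrinkage can multiply the risk in a subgroup by a factor of order $r$ (Section 3.3). This raises the question of whether one vector of coefficients can be safe for all the intended uses and still keep most of the benefit of the external information.

In this paper we show that protecting $m$ losses costs $2m$ degrees of freedom. The weight matrices may be singular, need not commute, and need not have large effective rank. Our estimator gives each loss its own variance component and averages over these components with a nearly flat prior. Under local heterogeneity, we obtain three results.

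1. The estimator is asymptotically no worse than the MLE under every protected loss. For the overall information-weighted loss and $r>2m$, it satisfies the James-Stein risk bound with $r-2$ replaced by $r-2m$ (Theorem 1).
2. In the Gaussian limit model, no estimator that protects $m$ arbitrary subgroups can guarantee a constant larger than $(r-2m)_+^2$ (Theorem 2).
3. Estimators from several external studies can be combined so that the protection is kept and the best study is tracked (Theorem 3). Han, Li and Taylor (2025) asked whether weighting in the style of George (1986) preserves their guarantee. Theorem 3 supplies components and weights for which it does.

Simultaneous improvement has a history in the normal means problem. Efron and Morris (1972) limited the harm to individual coordinates. Brown (1975) and Shinozaki (1980) studied when one estimator can improve under a class of quadratic losses. The work closest to ours is Matsuda and Strawderman (2022), who showed that the prior of Matsuda and Komaki (2015) improves the estimation of all linear combinations of the columns of a mean matrix. That family of losses has a Kronecker structure. Like them, we use the superharmonicity argument of Stein (1981). What is new here, as far as we know, is a construction for an arbitrary family, with a sharp cost that depends only on the dimension of the family.

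## 2. The Proposed Shrinkage Estimators

### 2.1 Notation and Setup

We use the setup of Han, Li and Taylor (2025). The internal data $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, are independent and identically distributed, with conditional density $f(Y\mid X,Z;\beta_0,\gamma_0)$. Here $\beta$ is of interest and $\gamma$ is a nuisance parameter. The external study reports an estimate $\theta_*\in\mathbb R^r$ based on a known estimating function $Q(Y,X^*;\theta)$, where $X^*$ is a function of $X$. Put

$$U(X,Z;\beta,\gamma,\theta)=\int Q(Y,X^*;\theta)f(Y\mid X,Z;\beta,\gamma)\,dY .$$

When the populations agree, $U$ has mean zero at the true parameters. The disagreement between the studies is therefore measured by

$$D_n=n^{-1/2}\sum_{i=1}^nU(X_i,Z_i;\hat\beta_{mle},\hat\gamma_{mle},\theta_*).$$

Let $V$ and $S$ be the asymptotic variances of $\sqrt n(\hat\beta_{mle}-\beta_0)$ and $D_n$, and let $H$ be their asymptotic covariance. Write $\Omega$ for the Fisher information, $G=E\{\partial U/\partial(\beta,\gamma)\}$, $\Sigma=E(UU^{\mathrm T})$, and $P$ for the matrix selecting the $\beta$-block. The usual expansion gives

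$$V=P\Omega^{-1}P^{\mathrm T},\qquad H=P\Omega^{-1}G^{\mathrm T},\qquad S=G\Omega^{-1}G^{\mathrm T}+\Sigma .$$

If the sampling error of $\theta_*$ is modeled, its contribution is added to $S$. Hats denote estimators, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the positive semidefinite order.

### 2.2 The Shrinkage Targets and the Protected Losses

A positive definite matrix $C$ defines the shrinkage target

$$\hat\beta_{mle}-n^{-1/2}\hat H\hat C^{-1}D_n. \tag{2.1}$$

We write $\hat\beta_{sp}$ for the target with $C_{sp}=H^{\mathrm T}V^{-1}H$, and $\hat\beta_{el}$ for the target with $C=S$. The latter is the linearized empirical likelihood CML estimator, and it is the most efficient target when the populations agree. The former is the linearized sample average CML estimator when $U$ does not involve $\gamma$, as in linear, logistic and Poisson regression.

For $W\succeq0$, let $l_W(\hat\beta,\beta_0)=(\hat\beta-\beta_0)^{\mathrm T}W(\hat\beta-\beta_0)$. We call the loss with $W=V^{-1}$ the *overall loss*. The *protected losses* have weight matrices

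$$W(c)=\sum_{j=1}^m c_jW_j,\qquad c\in\mathcal K .$$

Here the $W_j$ are symmetric, and $\mathcal K\subset\mathbb R^m$ is a known closed convex cone with nonempty interior that contains no line. We require only that $W(c)\succeq0$ on $\mathcal K$. Fix a linear function $L$ that is positive on $\mathcal K\setminus\{0\}$.

The leading example is a partition of the population into $m$ subgroups. In a generalized linear model with regressor vector $\tilde X$ and working weight $v$, take

$$W_j=E\{1(\text{subgroup } j)\,v\,\tilde X\tilde X^{\mathrm T}\},\qquad \mathcal K=[0,\infty)^m,\qquad L(c)=\sum_jc_j. \tag{2.2}$$

To second order, $l_{W_j}/2$ is the contribution of subgroup $j$ to the excess log loss, and $\sum_jW_j=V^{-1}$. The family covers every subgroup, every union of subgroups, and every change in their proportions.

Overlapping subgroups or different accuracy criteria are handled in the same way. More generally, any family of positive semidefinite matrices whose span has dimension $m$ is covered by taking $\mathcal K$ to be its closed conical hull in that span. The family may have infinitely many extreme rays.

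### 2.3 The Proposed Estimators

For $\lambda\in\mathcal K$ define

$$\hat B_\lambda=\{\hat C+\hat H^{\mathrm T}\hat W(\lambda)\hat H\}^{-1}.$$

Let $\hat\nu$ be the distribution of $\hat B_\lambda$ when $\lambda$ has density on $\mathcal K$ proportional to

$$\det(\hat B_\lambda)^{1/2}\exp\{-n^{-1/4}L(\lambda)\}. \tag{2.3}$$

Put

$$\hat M(x)=\int e^{-x^{\mathrm T}Bx/2}\,d\hat\nu(B),\qquad \bar B(x)=\hat M(x)^{-1}\int B\,e^{-x^{\mathrm T}Bx/2}\,d\hat\nu(B).$$

The proposed variance component estimator is

$$\hat\beta_{vc}=\hat\beta_{mle}-n^{-1/2}\hat H\,\bar B(D_n)D_n. \tag{2.4}$$

The matrix $\bar B(D_n)$ is the posterior mean of $\hat B_\lambda$ in the working model $D_n\sim N(0,\hat B_\lambda^{-1})$. In example (2.2), $\lambda=0$ gives the target (2.1), and a large $\lambda_j$ stops the borrowing in the directions that matter to subgroup $j$. The variance components are built from the losses, and the working model is not assumed to be true. The exponential factor in (2.3) keeps the integrals finite, so that no ranks have to be known or estimated. All integrals are $m$-dimensional.

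## 3. Reduction of Asymptotic Risk

### 3.1 Asymptotic Risk and Framework

Following Hansen (2016), we use a trimmed asymptotic risk,

$$R_W(\hat\beta)=\lim_{\zeta\to\infty}\limsup_{n\to\infty}E[\min\{n\,l_W(\hat\beta,\beta_0),\zeta\}],$$

and write $R$ for the overall risk $R_{V^{-1}}$. Our upper bounds also hold with the lower limit in $n$. The dimensions are fixed, and we assume the following.

**Condition 1.** The pair $(\sqrt n(\hat\beta_{mle}-\beta_0),D_n)$ converges in distribution to a Gaussian pair $(e,D)$ with means $0$ and $\delta$, variances $V$ and $S$, and $\mathrm{cov}(e,D)=H$. The matrix $V$ is positive definite and $H$ has rank $r$.

**Condition 2.** The errors $\hat H-H$ and $\hat W_j-W_j$ are $O_p(n^{-1/2})$, and $\hat W(c)\succeq0$ on $\mathcal K$. The matrix $\hat C$ is positive definite and converges in probability to a positive definite $C$.

Condition 1 is the limit obtained under local heterogeneity, $E(U)=n^{-1/2}\delta$, where $\delta\in\mathbb R^r$ is arbitrary. It implies $S\succeq C_{sp}$. Condition 2 holds for sample averages under the usual smoothness and moment assumptions.

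### 3.2 Asymptotic Risk Comparison

Let $J_W=W^{1/2}HS^{-1}H^{\mathrm T}W^{1/2}$. When $\delta=0$, the efficient target lowers the risk $R_W$ by $\mathrm{tr}(J_W)$. Also let

$$q(\delta)=E(D^{\mathrm T}C_{sp}^{-1}D)=\mathrm{tr}(C_{sp}^{-1}S)+\delta^{\mathrm T}C_{sp}^{-1}\delta .$$

All proofs are in the Supplementary Materials that follow Section 4.

**Theorem 1.** *Assume Conditions 1 and 2.*

*(i) For every $C$, every $\delta$ and every $c\in\mathcal K$,*

$$R_{W(c)}(\hat\beta_{vc})\le R_{W(c)}(\hat\beta_{mle}).$$

*(ii) Suppose that $V^{-1}=W(c_0)$ for some $c_0\in\mathcal K$, that $C=C_{sp}$, and that $r>2m$. Then for every $\delta$,*

$$R(\hat\beta_{vc})\le R(\hat\beta_{mle})-\frac{(r-2m)^2}{q(\delta)}. \tag{3.1}$$

*(iii) Suppose that $C=S$ and $\delta=0$. Then for every $W\succeq0$, protected or not,*

$$R_W(\hat\beta_{vc})\le R_W(\hat\beta_{el})+2m\|J_W\|=R_W(\hat\beta_{mle})-\{\mathrm{tr}(J_W)-2m\|J_W\|\}. \tag{3.2}$$

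For $m=1$, (3.1) is the familiar James-Stein bound, and the quantity in braces in (3.2) is the shrinkage constant of Han, Li and Taylor (2025). Each further protected dimension subtracts another 2.

For the overall loss $\|J_W\|\le1$, so the excess risk in (3.2) is at most $2m$, however large $r$ is. Part (iii) also applies to each subgroup separately. A subgroup with shrinkage dimension $d=\mathrm{tr}(J_W)/\|J_W\|$ keeps at least the fraction $1-2m/d$ of the reduction offered by the efficient target.

Part (i) cannot always be strict, since no uniform improvement is possible for a subgroup that depends on only two coefficients (Stein 1956). A rank condition excludes such cases. It resembles conditions for posterior propriety in mixed models (Hobert and Casella 1996).

**Proposition 1.** *Assume Conditions 1 and 2 with $\mathcal K=[0,\infty)^m$. Suppose that $\sum_{j\in I}H^{\mathrm T}W_jH$ has rank greater than $2|I|$ for every nonempty $I\subset\{1,\ldots,m\}$. Then $R_{W_j}(\hat\beta_{vc})<R_{W_j}(\hat\beta_{mle})$ for every $j$ and every $\delta$.*

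### 3.3 Sharpness of the Bounds

Consider Gaussian linear regression with unit error variance and $\Omega=I_r$, where both studies fit the same model. In the limit $V=H=S=I_r$ and $e=D-\delta$, so the problem is to estimate $\delta$ from $D\sim N(\delta,I_r)$.

A *configuration* of subgroups is a tuple $\mathbf A=(A_1,\ldots,A_m)$ of positive semidefinite matrices with sum $I_r$. Every configuration arises in (2.2), for instance from equally likely subgroups with covariates $N(0,mA_j)$. For an estimator $D+g(D)$, the gain in subgroup $j$ is

$$\Gamma_j(\delta)=\mathrm{tr}(A_j)-E_\delta[\{D+g(D)-\delta\}^{\mathrm T}A_j\{D+g(D)-\delta\}].$$

Call a measurable $g$ *safe* if $\Gamma_j(\delta)\ge0$ for all $j$ and $\delta$.

The positive-part James-Stein estimator is far from safe, as the following classical example shows. Let $A_1$ project on the first two coordinates, and let $\delta=(\sqrt r,0,\ldots,0)^{\mathrm T}$. As $r\to\infty$, $|D|^2/r\to2$ in probability, so the shrinkage weight tends to $1/2$. By Fatou's lemma, the risk in subgroup 1 is at least $\{1/4-o(1)\}r$. The MLE has risk 2 there.

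**Theorem 2.** *Let $D\sim N(\delta,I_r)$, with any $r\ge1$ and $m\ge1$.*

*(i) The constant in (3.1) is exact:*

$$\inf_{\mathbf A}\ \sup_{g\text{ safe}}\ \inf_\delta\ (r+|\delta|^2)\sum_{j=1}^m\Gamma_j(\delta)=(r-2m)_+^2 .$$

*(ii) The worst-case cost of safety when the populations agree,*

$$\sup_{\mathbf A}\ \inf_{g\text{ safe}}\ E_0|D+g(D)|^2,$$

*equals $r$ if $r\le2m$, and lies in $[2m-2,\,2m]$ if $r>2m$.*

*(iii) Both statements remain true if all the $A_j$ are required to be positive definite. If singular $A_j$ are allowed and $r\le2m$, there is a configuration for which every safe $g$ vanishes almost everywhere.*

Part (iii) shows that the cost does not depend on having exactly singular subgroups.

### 3.4 Multiple External Studies

Suppose there are $K$ candidate sources. A source may be one study, or a statistic formed by stacking or averaging several studies. Source $k$ has a statistic $D_{nk}$ of dimension $r_k$, a covariance matrix $H_k$, and a target $\hat\beta_{sp,k}$. Construct $\hat M_k$ and $\bar B_k$ as in Section 2.3, with $C=H_k^{\mathrm T}V^{-1}H_k$. For fixed weights $w_k>0$ that sum to one, define

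$$\hat\beta_{mix}=\hat\beta_{mle}-n^{-1/2}\sum_{k=1}^K\hat\pi_k\,\hat H_k\bar B_k(D_{nk}/\sqrt2)\,D_{nk},$$

where the $\hat\pi_k$ sum to one and

$$\hat\pi_k\propto w_k\,e^{r_k/2}\,\hat M_k(D_{nk}/\sqrt2).$$

**Theorem 3.** *Assume Conditions 1 and 2 for each source, with joint convergence to a Gaussian limit. Suppose that $V^{-1}=W(c_0)$ for some $c_0\in\mathcal K$. Then, for all values of the $K$ heterogeneity parameters,*

$$R_{W(c)}(\hat\beta_{mix})\le R_{W(c)}(\hat\beta_{mle})\quad\text{for every }c\in\mathcal K,$$

*and*

$$R(\hat\beta_{mix})\le\min_k\{R(\hat\beta_{sp,k})+4\log(1/w_k)\}+4m. \tag{3.3}$$

The sources may use different covariates and may be dependent. Mixing superharmonic functions is the idea of George (1986). The term $4\log(1/w_k)$ and the entropy argument behind it come from Leung and Barron (2006), who mixed least squares estimators; Bellec (2018) treats general affine estimators. Those oracle inequalities do not imply dominance over the MLE. Theorem 3 obtains dominance under all protected losses for an additional $4m$. By Theorem 2(ii), this term cannot in general be reduced below $2m$.

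### 3.5 Other Loss Functions

A future population may also differ from the internal one within subgroups. Suppose its covariate density ratio varies by a factor of at most $\kappa\ge1$ within each subgroup. Its information matrix $W$ then satisfies

$$\kappa^{-1}W(c)\preceq W\preceq W(c)\quad\text{for some }c\in\mathcal K, \tag{3.4}$$

as is seen by taking $c_j$ to be the supremum of the ratio in subgroup $j$. Such matrices can span many more than $m$ dimensions. A change of one exponent protects all of them.

**Theorem 4.** *Assume Conditions 1 and 2, and replace the exponent $1/2$ in (2.3) by $1/(2\kappa)$. Then $R_W(\hat\beta_{vc})\le R_W(\hat\beta_{mle})$ for every $\delta$ and every $W$ satisfying (3.4). If also $V^{-1}=W(c_0)$ for some $c_0\in\mathcal K$, $C=C_{sp}$ and $r>2\kappa m$, then*

$$R(\hat\beta_{vc})\le R(\hat\beta_{mle})-\frac{(r-2\kappa m)^2}{\kappa\,q(\delta)} .$$

## 4. Discussion

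The constant 2 in James-Stein theory is the case $m=1$ of the constant $2m$. In the Gaussian limit, a single unweighted loss leads to the harmonic prior of Stein (1981). Matrix quadratic loss for a mean matrix with $k$ columns corresponds to $m=k(k+1)/2$. The resulting cost $k(k+1)$ equals the total risk at the origin of the Efron-Morris estimator (Matsuda and Strawderman 2022).

The condition $r>2m$ can be met in small problems. An external prostate cancer model with an intercept and five risk factors has $r=6$. Under Conditions 1 and 2, two subgroups can then be protected with a strict overall improvement.

Our regression results are asymptotic and concern local heterogeneity, and we have not studied numerical performance. In Gaussian linear regression with a fixed design and known variance, the normality in Condition 1 is exact. There the proofs give the same bounds at every sample size, provided $\hat\nu$ is replaced by a limit law as defined in Section S1.

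Theorem 2 is a worst-case statement, and particular configurations may allow a smaller cost. We do not claim that the constants in Theorem 3, or in Theorem 4 with $\kappa>1$, are the best possible.

## Supplementary Materials: Proofs

### S1. Two inequalities

Let $\rho\in(0,1]$. We use $\rho=1/\kappa$ for Theorem 4 and $\rho=1$ elsewhere. Put

$$A(c)=H^{\mathrm T}W(c)H,\qquad B_\lambda=\{C+A(\lambda)\}^{-1}.$$

For $\varepsilon>0$, let $\nu_\varepsilon$ be the law of $B_\lambda$ when $\lambda$ has density on $\mathcal K$ proportional to $\det(B_\lambda)^{\rho/2}e^{-\varepsilon L(\lambda)}$. These laws live on the compact set $\{B:0\preceq B\preceq C^{-1}\}$. Hence every sequence $\varepsilon\to0$ has a subsequence along which $\nu_\varepsilon$ converges weakly. We call any such limit $\nu$ a *limit law*, and write

$$M(x)=\int e^{-x^{\mathrm T}Bx/2}d\nu(B),\qquad \langle F\rangle_x=M(x)^{-1}\int F(B)\,e^{-x^{\mathrm T}Bx/2}d\nu(B).$$

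**Lemma 1.** *For every limit law, every $x\in\mathbb R^r$ and every $c\in\mathcal K$,*

$$\langle\rho\,\mathrm{tr}\{A(c)B\}-x^{\mathrm T}BA(c)Bx\rangle_x\ge0, \tag{S.1}$$

$$\langle\rho\,\mathrm{tr}(CB)-x^{\mathrm T}BCBx\rangle_x\ge\rho r-2m-\langle x^{\mathrm T}Bx\rangle_x. \tag{S.2}$$

*Proof.* Let $F(\lambda)=\det(B_\lambda)^{\rho/2}\exp(-x^{\mathrm T}B_\lambda x/2)$. Its derivative in a direction $c$ is

$$\partial_cF(\lambda)=\tfrac12F(\lambda)\,[x^{\mathrm T}B_\lambda A(c)B_\lambda x-\rho\,\mathrm{tr}\{A(c)B_\lambda\}].$$

On $\mathcal K$ this is bounded by a constant times $|c|$, and $|\lambda|$ is bounded by a constant times $L(\lambda)$. These bounds justify the differentiations below. Write $\langle\cdot\rangle_{x,\varepsilon}$ for the average formed with $\nu_\varepsilon$ in place of $\nu$.

First we translate the cone. For $t\ge0$ we have $\mathcal K+tc\subset\mathcal K$, so

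$$\int_{\mathcal K}F(\lambda+tc)e^{-\varepsilon L(\lambda+tc)}d\lambda\le\int_{\mathcal K}F(\lambda)e^{-\varepsilon L(\lambda)}d\lambda .$$

Equality holds at $t=0$. Taking the right derivative there gives

$$\langle x^{\mathrm T}BA(c)Bx-\rho\,\mathrm{tr}\{A(c)B\}\rangle_{x,\varepsilon}\le2\varepsilon L(c).$$

Next we dilate the cone. For $t\ge1$,

$$\int_{\mathcal K}F(t\lambda)e^{-\varepsilon L(\lambda)}d\lambda=t^{-m}\int_{\mathcal K}F(\lambda)e^{-\varepsilon L(\lambda)/t}d\lambda\ge t^{-m}\int_{\mathcal K}F(\lambda)e^{-\varepsilon L(\lambda)}d\lambda .$$

Equality holds at $t=1$. Take the right derivative there and substitute $A(\lambda)=B_\lambda^{-1}-C$. This gives

$$\langle x^{\mathrm T}Bx-x^{\mathrm T}BCBx-\rho r+\rho\,\mathrm{tr}(CB)\rangle_{x,\varepsilon}\ge-2m .$$

Both averages involve only continuous functions of $B$ on a compact set. Letting $\varepsilon\to0$ along the subsequence proves the lemma. $\square$

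### S2. Passage to the Gaussian limit

For a limit law, let $g(x)=\nabla\log M(x)=-\langle B\rangle_xx$. Then

$$\nabla g(x)=\langle Bxx^{\mathrm T}B-B\rangle_x-g(x)g(x)^{\mathrm T}, \tag{S.3}$$

so $g$ and $\nabla g$ have polynomial growth. For a symmetric matrix $A$, define

$$\Psi_A(x)=-2\,\mathrm{tr}(A\nabla g)-g^{\mathrm T}Ag=2\langle\mathrm{tr}(AB)-x^{\mathrm T}BABx\rangle_x+g^{\mathrm T}Ag. \tag{S.4}$$

Take $A=H^{\mathrm T}WH$. Gaussian integration by parts gives $E\{g(D)e^{\mathrm T}\}=E\{\nabla g(D)\}H^{\mathrm T}$. Therefore

$$E[\{e+Hg(D)\}^{\mathrm T}W\{e+Hg(D)\}]=\mathrm{tr}(WV)-E\Psi_A(D), \tag{S.5}$$

where $\mathrm{tr}(WV)=R_W(\hat\beta_{mle})$.

**Lemma 2.** *Under Conditions 1 and 2, $R_W(\hat\beta_{vc})$ is at most the supremum of (S.5) over all limit laws.*

*Proof.* Let $\varepsilon_n=n^{-1/4}$ and fix $\zeta$. Choose a subsequence that attains the upper limit in the definition of $R_W$ and along which $\nu_{\varepsilon_n}$ converges to a limit law $\nu$.

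On $\mathcal K_n=\{\lambda\in\mathcal K:L(\lambda)\le n^{1/3}\}$, Condition 2 gives

$$\sup_{\lambda\in\mathcal K_n}\|\hat B_\lambda^{-1}-B_\lambda^{-1}\|=o_p(1)+O_p(n^{-1/6}).$$

Since $B_\lambda^{-1}\succeq C$, it follows that $\hat B_\lambda-B_\lambda\to0$ and $\det\hat B_\lambda/\det B_\lambda\to1$ in probability, uniformly on $\mathcal K_n$.

Outside $\mathcal K_n$, the two determinants are at most $\det\hat C^{-1}$ and $\det C^{-1}$, and

$$\int_{\mathcal K\setminus\mathcal K_n}e^{-\varepsilon_nL(\lambda)}d\lambda=O\{\varepsilon_n^{-m}\exp(-n^{1/12}/2)\}\to0 .$$

The contribution of $\{L(\lambda)\le1\}$ keeps both normalizing constants bounded away from zero, with probability tending to one.

For $x$ and $B$ in bounded sets, the functions $e^{-x^{\mathrm T}Bx/2}$ and $Be^{-x^{\mathrm T}Bx/2}$ are bounded and Lipschitz in $(x,B)$. Hence $\hat M(x)\to M(x)$ and $\bar B(x)\to\langle B\rangle_x$ in probability along the subsequence, uniformly on compact sets of $x$.

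Condition 1 now shows that $\sqrt n(\hat\beta_{vc}-\beta_0)$ converges in distribution to $e+Hg(D)$ along the subsequence. The expected trimmed loss therefore has a limit no larger than (S.5). Letting $\zeta\to\infty$ finishes the proof. $\square$

It thus suffices to prove each risk bound for an arbitrary limit law.

### S3. Proofs of Theorems 1 and 4

*Dominance.* Let $W$ satisfy (3.4), and put $A=H^{\mathrm T}WH$. Then $\rho A(c)\preceq A\preceq A(c)$, so (S.1) gives

$$\langle\mathrm{tr}(AB)-x^{\mathrm T}BABx\rangle_x\ge\langle\rho\,\mathrm{tr}\{A(c)B\}-x^{\mathrm T}BA(c)Bx\rangle_x\ge0 .$$

By (S.4),

$$\Psi_A\ge g^{\mathrm T}Ag\ge0. \tag{S.6}$$

This proves the first claim of Theorem 4. The case $\kappa=1$ is Theorem 1(i).

*Overall risk reduction.* Here $C=C_{sp}=A(c_0)$. Let $a=\rho r-2m>0$, and let $N(x)$ denote the left side of (S.2). By (S.1), $N\ge0$. By (S.2), $N\ge a+x^{\mathrm T}g$. Hence $N\ge t(a+x^{\mathrm T}g)$ for every $t\in[0,1]$.

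Using (S.4) and Jensen's inequality, and then completing the square,

$$\begin{aligned}
\Psi_C&=2\kappa N+2(\kappa-1)\langle x^{\mathrm T}BCBx\rangle_x+g^{\mathrm T}Cg\\
&\ge\kappa\,(2N+g^{\mathrm T}Cg)\\
&\ge\kappa\,(2ta+2t\,x^{\mathrm T}g+g^{\mathrm T}Cg)\\
&\ge\kappa\,(2ta-t^2x^{\mathrm T}C^{-1}x).
\end{aligned}$$

Since $S\succeq C_{sp}$, we have $q(\delta)\ge r\ge a$. We may therefore take $t=a/q(\delta)$, which gives $E\Psi_C(D)\ge\kappa a^2/q(\delta)$. This proves the second claim of Theorem 4. The case $\kappa=1$ is Theorem 1(ii).

*Theorem 1(iii).* Now $\rho=1$, $C=S$ and $D\sim N(0,S)$. Let $N$ again be the left side of (S.2), and put $y=D+Sg(D)$. Integration by parts and (S.3) give

$$E(D^{\mathrm T}g)=E\,\mathrm{tr}(S\nabla g)=-EN-E(g^{\mathrm T}Sg).$$

Consequently, by (S.2),

$$E(y^{\mathrm T}S^{-1}y)=r+2E(D^{\mathrm T}g)+E(g^{\mathrm T}Sg)=r+E(D^{\mathrm T}g-N)\le2m .$$

Decompose

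$$e+Hg(D)=(e-HS^{-1}D)+HS^{-1}y .$$

The first term is the limiting error of $\hat\beta_{el}$. It has mean zero, is independent of $D$, and has risk $\mathrm{tr}(WV)-\mathrm{tr}(J_W)$. The matrices $S^{-1/2}H^{\mathrm T}WHS^{-1/2}$ and $J_W$ have the same nonzero eigenvalues. So the second term adds at most $\|J_W\|E(y^{\mathrm T}S^{-1}y)\le2m\|J_W\|$ to the risk. $\square$

### S4. Proof of Proposition 1

Write $A_j=H^{\mathrm T}W_jH$. We first show that $\det(B_\lambda)^{1/2}$ is integrable on $\mathcal K$. After relabeling, it suffices to consider the region $\lambda_1\ge\cdots\ge\lambda_m\ge\lambda_{m+1}=0$.

Let $\Pi_j$ project on the range of $A_1+\cdots+A_j$, and let $d_j$ be its rank. The ranges are nested, and $d_j\ge2j+1\ge(2+1/m)j$. For some constant $b>0$,

$$B_\lambda^{-1}=C+\sum_j(\lambda_j-\lambda_{j+1})(A_1+\cdots+A_j)\succeq b\Big\{I+\sum_j(\lambda_j-\lambda_{j+1})\Pi_j\Big\}.$$

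With $u_j=\log(1+\lambda_j)$, the log determinant of the matrix in braces is

$$\sum_jd_j(u_j-u_{j+1})\ge(2+1/m)\sum_ju_j .$$

Thus $\det(B_\lambda)^{1/2}\le b^{-r/2}\prod_j(1+\lambda_j)^{-1-1/(2m)}$, which is integrable.

By dominated convergence the limit law is unique and is concentrated on positive definite matrices. Hence $\nabla g(0)=-\int B\,d\nu$ is nonsingular. Since $A_j\ne0$, the continuous function $g^{\mathrm T}A_jg$ is not identically zero. As $D$ has full support, (S.6) gives $E\Psi_{A_j}(D)>0$. $\square$

### S5. Proof of Theorem 2

Apply Section S3 with $C=H=S=I_r$ and $W_j=A_j$. For every configuration it gives a safe $g$ with total gain at least $(r-2m)_+^2/(r+|\delta|^2)$ and with risk at most $2m$ at zero. The choice $g=0$ is safe and has risk $r$. It remains to prove the opposite bounds. We use the information inequality method, as in Stein (1956).

*Step 1: an integrated bound on the gain.* A safe $g$ has total risk at most $r$, so $E_\delta|g|^2\le4r$. For any $g$ with bounded second moments, $b(\delta)=E_\delta g(D)$ is smooth, with Jacobian $E_\delta\{g(D)(D-\delta)^{\mathrm T}\}$. By Jensen's inequality,

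$$\Gamma_j=-2\,\mathrm{div}(A_jb)-E_\delta(g^{\mathrm T}A_jg)\le-2\,\mathrm{div}(A_jb)-b^{\mathrm T}A_jb .$$

Let $u$ be Lipschitz with compact support. Integrating by parts and completing the square,

$$\int\Gamma_ju^2\le\int\big(4u\,\nabla u^{\mathrm T}A_jb-u^2b^{\mathrm T}A_jb\big)\le4\int\nabla u^{\mathrm T}A_j\nabla u. \tag{S.7}$$

*Step 2: the least favorable configurations.* Split the coordinates into $m$ blocks as follows.

- If $r\le2m$, use blocks of size at most 2, allowing empty blocks, and call all of them small.
- If $r>2m$, use $m-1$ small blocks of size 2 and a last block of size $d=r-2m+2\ge3$.

Let $\Pi_j$ project on block $j$, and put

$$A_j=(1-\eta)\Pi_j+(\eta/m)I_r,\qquad0\le\eta\le1/2 .$$

These matrices sum to $I_r$ and are positive definite when $\eta>0$.

If $g$ is safe, the gain of $g/2$ in subgroup $j$ is

$$\tilde\Gamma_j=\Gamma_j/2+E_\delta(g^{\mathrm T}A_jg)/4,$$

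a sum of two nonnegative terms. Fix a small block $j$ and a radius $s$. There are compactly supported Lipschitz functions $u$, equal to 1 on $\{|\delta|\le s\}$, with $\int|\Pi_j\nabla u|^2$ arbitrarily small. To obtain them, multiply a fixed cutoff in the other coordinates by a cutoff in $y=\Pi_j\delta$:

- For a block of size 2, use $\min[1,\{1-t^{-1}\log(|y|/s)\}_+]$, whose Dirichlet integral is $2\pi/t$.
- For a block of size 1, use $\min[1,\{1-(|y|-s)/t\}_+]$, whose Dirichlet integral is $2/t$.
- For an empty block the integral is zero.

Applying (S.7) to $g/2$ gives

$$\int_{|\delta|\le s}\tilde\Gamma_j\le4\int|\Pi_j\nabla u|^2+4\eta\int|\nabla u|^2 .$$

Let $\eta\to0$ and then $t\to\infty$. For every small block and every $s$,

$$\sup_{g\text{ safe}}\int_{|\delta|\le s}\big\{\Gamma_j(\delta)+E_\delta|\Pi_jg|^2\big\}\,d\delta\to0\qquad\text{as }\eta\to0. \tag{S.8}$$

At $\eta=0$ the supremum equals zero. If $r\le2m$, this forces $g=0$ almost everywhere, which is the last claim of part (iii).

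*Step 3: the risk at zero.* Let $\varphi$ be the standard normal density on $\mathbb R^r$. By symmetry,

$$\int_{|\delta|\le1}\varphi(x-\delta)\,d\delta=\varphi(x)\int_{|\delta|\le1}\cosh(x^{\mathrm T}\delta)e^{-|\delta|^2/2}d\delta\ge\varphi(x)\int_{|\delta|\le1}e^{-|\delta|^2/2}d\delta .$$

So (S.8) implies that $E_0|\Pi_jg|^2\to0$ for each small block, uniformly over safe $g$. Hence $E_0|\Pi_j(D+g)|^2$ converges uniformly to the size of that block. The sizes of the small blocks add up to $r$ if $r\le2m$, and to $2m-2$ otherwise. This proves part (ii).

*Step 4: the exact constant.* Let $v_\eta$ be the value of $\sup_g\inf_\delta$ in part (i) for the configuration of Step 2. If $r\le2m$, then (S.8) gives $v_\eta\to0$.

Suppose $r>2m$. Use (S.8) for the small blocks and (S.7) for the last block. For every nonzero smooth $u$ with compact support,

$$\limsup_{\eta\to0}v_\eta\le\frac{4\int|\Pi_m\nabla u|^2}{\int u^2/(r+|\delta|^2)} .$$

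Write $\delta=(y,z)$, where $z\in\mathbb R^d$ is the last block, and take $u=u_1(y)u_2(z/t)$. The factor $u_1$ is absent if $m=1$. After a change of variables, monotone convergence shows that as $t\to\infty$ the right side tends to

$$\frac{4\int|\nabla u_2|^2dz}{\int u_2^2/|z|^2\,dz}.$$

By the sharp Hardy inequality in dimension $d\ge3$, the infimum of this ratio over nonzero $u_2\in C_c^\infty(\mathbb R^d)$ is $(d-2)^2=(r-2m)^2$. This proves part (i).

Steps 3 and 4 use only configurations with $\eta>0$, so part (iii) follows as well. $\square$

### S6. Proof of Theorem 3

Take $\rho=1$, and apply the argument of Lemma 2 along a subsequence common to all sources. Let $\nu_k$, $M_k$ and $\langle\cdot\rangle_{k,x}$ be the resulting limits. Put $A_k(c)=H_k^{\mathrm T}W(c)H_k$ and $C_k=A_k(c_0)$.

Stack the sources, writing $x=(x_1,\ldots,x_K)$, $D=(D_1,\ldots,D_K)$ and $H=(H_1,\ldots,H_K)$. Define

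$$F_k(B)=\exp\{(2r_k-x_k^{\mathrm T}Bx_k)/4\},\qquad h(x)=\sum_kw_k\int F_k\,d\nu_k .$$

Then $h(x)=\sum_kw_ke^{r_k/2}M_k(x_k/\sqrt2)$, and the limiting error of $\hat\beta_{mix}$ is $e+Hg(D)$ with $g=2\nabla\log h$.

Both $g$ and $\nabla g$ have polynomial growth, and Gaussian integration by parts does not require $D$ to have a nonsingular variance. So (S.5) holds with $A=H^{\mathrm T}W(c)H$ and

$$\Psi_A=-2\,\mathrm{tr}(A\nabla g)-g^{\mathrm T}Ag=-4\,\mathrm{tr}(A\nabla^2h)/h .$$

Let $\pi_k=w_k\int F_k\,d\nu_k/h$. The $k$th summand of $h$ depends only on $x_k$, and the $k$th diagonal block of $A$ is $A_k(c)$. Therefore

$$\Psi_A=\sum_k\pi_k\big\langle2\,\mathrm{tr}\{A_k(c)B\}-x_k^{\mathrm T}BA_k(c)Bx_k\big\rangle_{k,\,x_k/\sqrt2}.$$

Each average is nonnegative by (S.1) at the point $x_k/\sqrt2$. This proves dominance.

Now take $c=c_0$. Inequality (S.2) at the same points gives

$$\Psi_A\ge\sum_k\pi_k\langle2r_k-x_k^{\mathrm T}Bx_k\rangle_{k,\,x_k/\sqrt2}-4m=\frac4h\sum_kw_k\int F_k\log F_k\,d\nu_k-4m .$$

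By Jensen's inequality for $t\log t$, the last sum is at least $h\log h$. Thus $\Psi_A\ge4\log h-4m$.

Since $B\preceq C_k^{-1}$ on the support of $\nu_k$, we have $h\ge w_kF_k(C_k^{-1})$. Hence, for every $k$,

$$\Psi_A\ge2r_k-x_k^{\mathrm T}C_k^{-1}x_k-4\log(1/w_k)-4m .$$

Finally, the limiting error of $\hat\beta_{sp,k}$ is $e-H_kC_k^{-1}D_k$, so

$$R(\hat\beta_{mle})-R(\hat\beta_{sp,k})=2r_k-E(D_k^{\mathrm T}C_k^{-1}D_k).$$

Taking expectations in the bound for $\Psi_A$ and using (S.5) proves (3.3). $\square$
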